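# A Bounded Number of Frequencies Suffices for Nonsmooth Multidisk H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent method of Apkarian and Noll for multidisk $H_\infty$ synthesis computes its directions from finitely many frequencies. An accumulation point is known to be critical if its gain plot has finitely many nondegenerate peaks with simple singular values. We remove these hypotheses. We give a rule which selects, from the current closed loop alone, at most $\lceil 2\pi\sqrt{(d+1)/\beta}\,\rceil\sum_i r_i(p_i+1)$ frequencies. Here $d$ is the number of controller parameters, $\beta$ is the backtracking factor, and channel $i$ has order $r_i$ and $p_i$ inputs. If the tangent program uses all singular vectors at these frequencies, and if the iterates have a stabilizing accumulation point, then the whole sequence converges to a Clarke critical point. The Armijo search is unchanged, and there are no null steps or mesh refinements. At an iterate whose gain is exactly constant, a case excluded in the original method, up to $d+1$ further frequencies are taken from a semi-infinite program. With the original tangent program the conclusion holds if the largest singular value is simple at the active frequencies of the limit. Examples show that this restriction cannot be dropped for that program, and that a grid fixed in advance cannot replace the rule.

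**Keywords:** $H_\infty$ synthesis, multidisk problems, semi-infinite optimization, Armijo line search, frequency sampling, Łojasiewicz inequality.

## 1 Introduction

A feedback controller usually has to meet several specifications at once, often within a prescribed structure. When each specification is an $H_\infty$ norm, this leads to minimizing

$$f(K)=\max_{i=1,\dots,N}\|T^i(K)\|_\infty \tag{1}$$

over the stabilizing controllers $K$, where the $T^i$ are closed-loop channels.

Apkarian and Noll [1] proposed a simple method for (1). It selects a finite frequency set $\Omega_e(K)$, solves one convex tangent program on that set, and performs an Armijo search. Their convergence result [1, Theorems 4.4 and 4.5] concerns sets which track the primary and secondary peaks. It states that an accumulation point $K^*$ is critical provided that

- (a) only finitely many frequencies are active at $K^*$;
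- (b) the largest singular value is simple at each of them;
- (c) each of these peaks is nondegenerate.

These conditions concern the unknown limit and cannot be checked beforehand. They are the price paid in [1] for keeping the size of $\Omega_e(K)$ bounded.

One way to avoid such conditions is to refine a mesh indefinitely, as in Polak's consistent approximations [15]. Another is to solve the semi-infinite tangent program at every iteration. This is the prox-linear method, for which complexity bounds [10] and convergence of the iterates [14] are known; see also [13]. The finite grids of [2] certify performance up to a tolerance.

A second group of methods collects information at neighboring controllers. Proximity control [3] has critical accumulation points without (a)–(c), but builds its model through null steps whose number is not bounded in advance. Convergence of bundle iterates under a Kurdyka–Łojasiewicz condition is studied in [17], and Goldstein-type methods for $H_\infty$ control in [12]. The subgradient method [9] needs only one frequency per step, but it is not a descent method.

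Here we keep the scheme of [1] and specify its frequency sets differently. Their size is bounded in terms of $\beta$ and the dimensions of the problem. Theorem 4.3 shows that, if the iterates have a stabilizing accumulation point, the whole sequence converges to it and the limit is critical. With the tangent program of [1], only (b) is needed. If the program uses all singular vectors at the selected frequencies, as the model of [3] does, none of (a)–(c) is needed. A semi-infinite program is solved only if an *iterate* has exactly constant gain, which [1] excludes by assumption. To our knowledge, this is the first proof of exact criticality without (a)–(c) for a descent method using boundedly many frequencies, no memory and no null steps.

The difficult case is a limit with constant gain. Its subdifferential is generated by a continuum of frequencies, and in general no finite set reproduces it. The usual argument, continuity of an optimality function, is then unavailable. We replace it by two facts:

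1. Backtracking with factor $\beta$ cannot stall at a noncritical point if the models capture a fixed copy of its subdifferential *shrunk by the factor $1-\beta$* (Proposition 4.2).
2. Boundedly many frequencies capture such a copy (Theorem 3.5).

Several tools are classical. Lemma 3.4 is M. Riesz's lemma in the rational form associated with the inequalities of Borwein and Erdélyi [7], and its use on grids follows Ehlich and Zeller [11]. Proposition 4.1 adapts the distance estimate for weakly convex subgradient methods [9] and the use of the Łojasiewicz inequality on time windows [16].

Section 2 fixes the setting. Section 3 constructs the frequency sets. Section 4 presents the algorithm and its convergence, and Section 5 gives two counterexamples.

### Notation

We write $\bar\sigma$ for the largest singular value, $X^H$ for the conjugate transpose, and $\mathbb T$ for the unit circle. The Clarke subdifferential and directional derivative [8] are $\partial f(K)$ and $f'(K;H)$, and $K$ is *critical* if $0\in\partial f(K)$. Gradients are taken with respect to $K$. A trigonometric polynomial of degree at most $r$ is a linear combination of $z^{-r},\dots,z^r$ on $\mathbb T$.

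## 2 Multidisk H∞ synthesis

The vector $K\in\mathbb R^d$ collects the free controller parameters. We assume that the closed-loop state-space matrices are polynomial in $K$. This covers the static, fixed-order, decentralized and PID structures of [1]. Channel $i$ has closed-loop order $r_i\ge1$ and $p_i$ inputs. Let $\mathcal D$ be the open set on which all closed-loop state matrices are Hurwitz.

The substitution $z=(1+s)/(1-s)$ identifies the frequencies $\omega\in\mathbb R\cup\{\infty\}$ with the points of $\mathbb T$. Each channel then takes the form

$$T^i(K,z)=D+C(zI-A)^{-1}B. \tag{2}$$

The matrices are real, rational in $K$ and smooth on $\mathcal D$, and the $r_i$ eigenvalues of $A$ lie in the open unit disk. Put

$$f(K,z)=\max_i\bar\sigma(T^i(K,z)),\qquad \Omega(K)=\{z\in\mathbb T: f(K,z)=f(K)\}.$$

We call $K$ *flat* if $\Omega(K)=\mathbb T$.

Let $\Xi$ be the compact set of indices $\xi=(i,z,u,v)$, where $z\in\mathbb T$ and $u,v$ are complex unit vectors of the appropriate sizes. Then

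$$f(K)=\max_{\xi\in\Xi}F(K,\xi),\qquad F(K,\xi)=\operatorname{Re}\,u^HT^i(K,z)v.$$

An index is *active* at $K$ if it attains this maximum. By [8, Theorem 2.8.2], $f$ is locally Lipschitz and regular, with

$$\partial f(K)=\operatorname{co}\{\nabla F(K,\xi):\xi\text{ active}\},\qquad f'(K;H)=\max_{\xi\text{ active}}\langle\nabla F(K,\xi),H\rangle. \tag{3}$$

For every closed ball $\mathcal B\subset\mathcal D$ there is $\rho>0$ such that

$$|F(X,\xi)-F(K,\xi)-\langle\nabla F(K,\xi),X-K\rangle|\le\tfrac\rho2\|X-K\|^2\qquad(K,X\in\mathcal B,\ \xi\in\Xi). \tag{4}$$

The function $f$ is continuous and semialgebraic. The nonsmooth Łojasiewicz inequality [5, Theorem 3.1] therefore gives, for each $K^*\in\mathcal D$, constants $\kappa\in[\frac12,1)$ and $C_0$ such that

$$|f(X)-f(K^*)|^\kappa\le C_0\operatorname{dist}(0,\partial f(X))\qquad\text{for }X\text{ near }K^*. \tag{5}$$

At a noncritical point this inequality is trivial.

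## 3 Sampling the subdifferential of the max-H∞ mapping

Fix a channel and drop the index $i$. On $\mathbb T$ the matrix

$$M(K,z)=f(K)^2I_p-T(K,z)^HT(K,z)$$

is positive semidefinite. Define $q_0,\dots,q_p$ by

$$|\det(zI-A)|^2\det(\tau I+M(K,z))=\sum_{k=0}^p q_k(K,z)\,\tau^{p-k}. \tag{6}$$

Thus $q_0=|\det(zI-A)|^2>0$, and $q_k/q_0$ is the $k$th elementary symmetric function of the eigenvalues of $M$. In particular, $q_k(K,z)>0$ exactly when $\operatorname{rank}M(K,z)\ge k$.

**Lemma 3.1.** *Each $q_k(K,\cdot)$ is a nonnegative trigonometric polynomial of degree at most $r$, with coefficients continuous in $K$.*

*Fix $K$, let $k$ be the largest index with $q_k\not\equiv0$, and suppose $k<p$. Off the zeros of $q_k$, let $P(z)$ be the orthogonal projector onto $\ker M(K,z)$. Then the entries of $q_kP$ are trigonometric polynomials of degree at most $r$. Moreover, $P$ extends continuously to $\mathbb T$ as an orthogonal projector satisfying $MP=0$.*

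**Proof.** The Schur complement of the first two diagonal blocks of

$$\begin{bmatrix} zI-A&0&-B\\ -C^TC&z^{-1}I-A^T&-C^TD\\ -D^TC&-B^T&(\tau+f(K)^2)I-D^TD\end{bmatrix}$$

is $\tau I+M$. Hence the determinant of this matrix is (6), and the lower right block of its inverse is $(\tau I+M)^{-1}$. Each of $z$ and $z^{-1}$ occurs in only $r$ rows. All minors are therefore polynomials in $\tau$ whose coefficients are trigonometric polynomials of degree at most $r$. This proves the first assertion.

By Cramer's rule,

$$\tau(\tau I+M)^{-1}=\frac{\tau\sum_l Y_l(z)\tau^l}{q_k(z)\tau^{p-k}+\dots+q_0(z)\tau^p},$$

where each $Y_l$ has degree at most $r$. The left side tends to $P(z)$ as $\tau\downarrow0$. Thus $P=Y_{p-k-1}/q_k$ wherever $q_k\neq0$. A bounded rational function on $\mathbb T$ extends continuously, and the identities $P=P^H=P^2$ and $MP=0$ persist. ∎

The set $\Omega(K)$ is the union of the zero sets of the polynomials $q^i_{p_i}(K,\cdot)$. It is therefore finite unless $K$ is flat.

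By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial $q\not\equiv0$ of degree at most $r$ has a unique representation

$$q(z)=c\prod_{l=1}^r|z-a_l|^2,\qquad c>0,\quad |a_l|\le1, \tag{7}$$

up to the order of the roots. Roots $a_l=0$ account for any deficiency in degree. By uniqueness and compactness of the disk, $c$ and the unordered roots depend continuously on $q$.

Let $\mu_r[q]$ be the sum of the harmonic measures of the $a_l$. A root with $|a_l|<1$ contributes the density $(1-|a_l|^2)/(2\pi|z-a_l|^2)$ with respect to arc length, and a root on $\mathbb T$ contributes a unit point mass. The measure $\mu_r[q]$ has mass $r$, depends weakly continuously on $q$, and satisfies

$$\mu_{r+r'}[qq']=\mu_r[q]+\mu_{r'}[q'].$$

Its density is $1/(2\pi)$ times the derivative of the phase of the all-pass function

$$b_q(z)=\prod_{|a_l|<1}\frac{z-a_l}{1-\bar a_lz}.$$

**Definition 3.2.** Let $m\ge2$ be an integer. A nonempty closed set $\Lambda\subset\mathbb T$ is an *$m$-net at $K$* if every open arc disjoint from $\Lambda$ has mass at most $1/m$ for each of the measures $\mu_{r_i}[q^i_k(K,\cdot)]$ with $q^i_k(K,\cdot)\not\equiv0$.

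An explicit net is obtained as follows.

> **Selection of frequencies.** For each nonzero polynomial $q=q^i_k(K,\cdot)$, take its zeros on $\mathbb T$. If $b_q$ is not constant, take also the solutions of $b_q(z)^m=1$.

**Lemma 3.3.**

1. *This rule gives an $m$-net with at most $m\sum_i r_i(p_i+1)$ points.*
2. *Every $m$-net at $K$ contains the zeros on $\mathbb T$ of every nonzero $q^i_k(K,\cdot)$. In particular it contains $\Omega(K)$ if $K$ is not flat.*
3. *If $K_n\to K^*\in\mathcal D$, and $m$-nets $\Lambda_n$ at $K_n$ converge to $\Lambda$ in the Hausdorff metric, then $\Lambda$ is an $m$-net at $K^*$.*

**Proof.** If $q$ has $r'\geq1$ roots in the open disk, then $b_q^m=1$ has $mr'$ solutions, and the phase of $b_q$ advances by $2\pi/m$ between consecutive ones. At most $r-r'$ roots lie on $\mathbb T$. This gives 1.

A zero on $\mathbb T$ carries mass at least $1>1/m$, which gives 2.

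For 3, suppose $q^i_k(K^*,\cdot)\not\equiv0$. Then the corresponding measures $\mu_n$ at $K_n$ are defined for large $n$ and converge weakly to the measure $\mu$ at $K^*$. Let $I$ be an open arc disjoint from $\Lambda$. An open arc $I'$ with closure in $I$ is disjoint from $\Lambda_n$ for large $n$, so $\mu(I')\le\liminf\mu_n(I')\le1/m$. Now let $I'$ exhaust $I$. ∎

Part 3 is the reason for using all the coefficients in (6). The relevant one is the last which does not vanish identically *at the limit*, and the algorithm does not know which one that is.

**Lemma 3.4.** *Let $\tilde q$ and $q\not\equiv0$ be trigonometric polynomials of degree at most $r$ with $0\le\tilde q\le q$. Then $g=\tilde q/q$ extends smoothly to $\mathbb T$. Suppose that $g(z_0)=0$, and that $z_0,z_1$ are the ends of an open arc of $\mu_r[q]$-mass at most $\eta\le\frac12$. Then*

$$g(z_1)\le\sin^2(\pi\eta).$$

**Proof.** A factor $|z-a_l|^2$ of $q$ with $|a_l|=1$ also divides $\tilde q$. Cancelling it lowers $r$ by one and removes a point mass. We may thus assume that all $|a_l|<1$. We may also assume $r\ge1$, since otherwise $g\equiv0$.

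Let $\gamma$ be the continuous phase of $b_q/b_q(z_0)$, with $\gamma(z_0)=0$. On $\mathbb T$ we have $b_q=z^{-r}\prod(z-a_l)^2/\prod|z-a_l|^2$. Hence $g_0=\sin^2(\gamma/2)$ is also a trigonometric polynomial of degree at most $r$ divided by $q$. Unless $g\equiv g_0$, the difference $g-g_0$ has at most $2r$ zeros, counted with multiplicity.

By symmetry assume $0<\gamma(z_1)\le2\pi\eta$. Suppose $g(z_1)>g_0(z_1)$. Then $\gamma(z_1)<\pi$, because $g\le1$. At the points $w_l$ with $\gamma(w_l)=l\pi$, $1\le l\le 2r-1$, we have $(-1)^l(g-g_0)(w_l)\ge0$. Each of the $2r-1$ arcs

$$(z_1,w_1],\ [w_1,w_2],\ \dots,\ [w_{2r-2},w_{2r-1}]$$

therefore contains a zero of $g-g_0$. A zero at some $w_l$ is at least double, since both functions are extremal there. For the same reason $z_0$ is a further double zero. This makes at least $2r+1$ zeros, a contradiction. Hence $g(z_1)\le g_0(z_1)\le\sin^2(\pi\eta)$. ∎

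For closed $\Lambda\subset\mathbb T$, let $f'_\Lambda(K;H)$ be the maximum in (3) restricted to active indices with frequency in $\Lambda$.

**Theorem 3.5.** *Let $0<\beta<1$ and $m\ge2\pi\sqrt{(d+1)/\beta}$. Let $K\in\mathcal D$ with $f(K)>0$, and let $\bar\Phi$ be the centroid of $\partial f(K)$ in its affine hull. Then every $m$-net $\Lambda$ at $K$ satisfies*

$$f'_\Lambda(K;H)\ \ge\ (1-\beta)f'(K;H)+\beta\langle\bar\Phi,H\rangle\qquad\text{for all }H\in\mathbb R^d. \tag{8}$$

**Proof.** Fix $H$ and write $h=f'(K;H)$, $h_\Lambda=f'_\Lambda(K;H)$ and $W=h+f'(K;-H)\ge0$. We claim that

$$h-h_\Lambda\le4\sin^2(\pi/m)\,W. \tag{9}$$

Let the active index $(i,z_0,u,v)$ attain $h$. If $z_0\in\Lambda$, then $h_\Lambda=h$. Assume $z_0\notin\Lambda$, and work in channel $i$.

Let $k$ be the largest index with $q_k\not\equiv0$. By Lemma 3.3, $q_k(z_0)\ne0$, so $M(z_0)$ has rank $k$. Since $M(z_0)v=0$, we have $k<p$. The projector $P$ of Lemma 3.1 is thus defined, and $P(z_0)v=v$.

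Let $Q(z)$ be the derivative of $T^HT$ at $K$ in the direction $H$, divided by $2f(K)$. The entries of $q_0T^HT$ have degree at most $r$, so those of $q_0^2Q$ have degree at most $2r$. A unit vector $y\in\ker M(z)$ defines the active index $\xi=(i,z,Ty/f(K),y)$, for which $\langle\nabla F(K,\xi),H\rangle=y^HQ(z)y$. Consequently, for all $y\in\ker M(z)$,

$$0\le y^H(hI-Q(z))y\le W\|y\|^2. \tag{10}$$

If $z\in\Lambda$ and $y\neq0$, the middle term is at least $(h-h_\Lambda)\|y\|^2$.

Consider the functions

$$g_1=v^HP(hI-Q)Pv,\qquad g_2=1-v^HPv=1-\|Pv\|^2.$$

Both vanish at $z_0$. We have $0\le g_2\le1$ and, by (10), $0\le g_1\le W$. By Lemma 3.1, $q_0^2q_k^2g_1$ has degree at most $4r$ and $q_kg_2$ has degree at most $r$.

The component of $\mathbb T\setminus\Lambda$ containing $z_0$ has mass at most $4/m$ for the measure

$$\mu_{4r}[q_0^2q_k^2]=2\mu_r[q_0]+2\mu_r[q_k].$$

One of its two parts on either side of $z_0$ has mass at most $2/m$. Let $z_1\in\Lambda$ be the other end of that part. Its $\mu_r[q_k]$-mass is at most $1/m$. Since $m>8$, Lemma 3.4 applies to $g_1/W$ and to $g_2$, and gives

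$$g_1(z_1)\le W\sin^2(2\pi/m),\qquad \|P(z_1)v\|^2\ge\cos^2(\pi/m).$$

The first inequality is trivial if $W=0$. The vector $y=P(z_1)v$ is nonzero and lies in $\ker M(z_1)$. Therefore

$$(h-h_\Lambda)\cos^2(\pi/m)\le g_1(z_1)\le W\sin^2(2\pi/m),$$

which is (9).

By the Minkowski–Radon inequality [6, §34], the distance from the centroid of a $d'$-dimensional convex body to a supporting hyperplane is at least $1/(d'+1)$ times the width in that direction. Applied to $\partial f(K)$, this gives $W\le(d+1)(h-\langle\bar\Phi,H\rangle)$. Since $4\sin^2(\pi/m)(d+1)\le\beta$, inequality (9) yields $h-h_\Lambda\le\beta(h-\langle\bar\Phi,H\rangle)$, which is (8). ∎

## 4 Nonsmooth descent techniques

### 4.1 The descent method

Given $K$ and a frequency set $\Omega_e(K)$, consider the model and the tangent program

$$\psi(H)=\max_{\xi\in\Xi_e}\big\{F(K,\xi)-f(K)+\langle\nabla F(K,\xi),H\rangle\big\},\qquad \theta_e(K)=\min_H\ \psi(H)+\tfrac\delta2\|H\|^2. \tag{11}$$

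We allow two choices of $\Xi_e$.

- The **full model** uses all indices with frequency in $\Omega_e(K)$. Then $\psi(H)+f(K)$ is the largest value of $\bar\sigma\big(T^i(K,z)+d_KT^i(K,z)[H]\big)$ over all $i$ and $z\in\Omega_e(K)$. For a finite frequency set, (11) is a semidefinite program.
- The **reduced model** uses only those of these indices for which $F(K,\xi)=f(K,z)$. Then (11) is program (18) of [1].

Fix $\alpha,\beta\in(0,1)$, $\delta>0$ and $m=\lceil2\pi\sqrt{(d+1)/\beta}\,\rceil$.

> 1. **Initialization.** Choose $K\in\mathcal D$.
> 2. **Frequencies.** If $f(K)=0$, stop. Otherwise let $\Omega_e(K)$ be a finite $m$-net at $K$. If $K$ is flat, add the frequencies described below.
> 3. **Direction.** Compute $\theta_e(K)$ and the minimizer $H$ in (11). If $\theta_e(K)=0$, stop.
> 4. **Line search.** Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $K+tH\in\mathcal D$ and $f(K+tH)\le f(K)+\alpha t\,\theta_e(K)$.
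> 5. **Update.** Replace $K$ by $K+tH$ and return to step 2.

The test in step 4 is the one used in the convergence proof of [1].

If $K$ is flat, consider (11) with frequency set $\mathbb T$, and let $H$ be its solution. By the optimality condition and Carathéodory's theorem, $-\delta H$ is a convex combination of the gradients of at most $d+1$ indices attaining $\psi(H)$. Step 2 adds their frequencies. The finite program then has the same solution $H$ and the same value $\psi(H)$.

In the flat case this gives $f'(K;H)\le\psi(H)\le\theta_e(K)$. In the other case the same inequalities hold because $\Omega(K)\subset\Omega_e(K)$. So the line search terminates whenever $\theta_e(K)<0$.

We record some consequences of the optimality condition $-\delta H\in\partial\psi(H)$, valid for any nonempty frequency set. First, $H$ and $\theta_e(K)$ are locally bounded. Next, $\psi(0)\le0$ gives

$$\tfrac\delta2\|H\|^2\le-\theta_e(K). \tag{12}$$

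Finally, (4) gives $f(X)\ge f(K)+\psi(X-K)-\frac\rho2\|X-K\|^2$ for $K,X\in\mathcal B$. Hence

$$f(X)\ge f(K)+\theta_e(K)+\tfrac\delta2\|H\|^2-\delta\langle H,X-K\rangle-\tfrac\rho2\|X-K\|^2. \tag{13}$$

Put $\lambda=\frac\delta2+\rho$ and define the continuous function

$$G(K)=\max_{X\in\mathcal B}\big\{f(K)-f(X)-\lambda\|X-K\|^2\big\}\ge0,\qquad K\in\mathcal B.$$

An interior point $K$ of $\mathcal B$ with $G(K)=0$ minimizes $f+\lambda\|\cdot-K\|^2$ locally, so it is critical. Completing the square in (13) gives

$$G(K)\le|\theta_e(K)|. \tag{14}$$

In particular, the algorithm stops only at critical points.

### 4.2 Convergence

We now consider infinite runs $K_{n+1}=K_n+t_nH_n$. We write $f_n=f(K_n)$ and $\theta_n=\theta_e(K_n)<0$, and denote the model at $K_n$ by $\psi_n$. The next two propositions hold for either model and for arbitrary frequency sets, provided the line searches terminate.

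**Proposition 4.1.** *Suppose $(K_n)$ has an accumulation point $K^*\in\mathcal D$, and put $e_n=f_n-f(K^*)$. Then $K_n\to K^*$. With $\kappa$ as in (5), there is $C$ such that for large $n$*

$$\|K_n-K^*\|\le Ce_n^{1-\kappa},\qquad e_n^{2\kappa}\le C|\theta_n|. \tag{15}$$

*If $\sum t_n=\infty$ or $\liminf|\theta_n|=0$, then $K^*$ is critical.*

**Proof.** The numbers $e_n$ decrease strictly to $0$. Let $\mathcal B\subset\mathcal D$ be a closed ball with center $K^*$ and radius $R$ on which (5) holds.

*Step 1: an inequality for $G$.* Let $\|K-K^*\|\le R/2$ and $f(K)\ge f(K^*)$. Let $X$ minimize $f+2\lambda\|\cdot-K\|^2$ over $\mathcal B$. Then

$$2\lambda\|X-K\|^2\le f(K)-f(X)\le G(K)+\lambda\|X-K\|^2.$$

Thus $\lambda\|X-K\|^2\le G(K)$ and $f(K)-f(X)\le2G(K)$. If $G(K)<\lambda R^2/4$, then $X$ is interior to $\mathcal B$, so $4\lambda(K-X)\in\partial f(X)$. By (5),

$$f(K)-f(K^*)\le2G(K)+\big(4C_0\sqrt{\lambda G(K)}\big)^{1/\kappa}.$$

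Since $\kappa\ge\frac12$, there is $C_1$ with

$$(f(K)-f(K^*))^{2\kappa}\le C_1G(K). \tag{16}$$

As $f$ is bounded on $\mathcal B$, enlarging $C_1$ also covers the case $G(K)\ge\lambda R^2/4$.

*Step 2: estimates on a window.* Let $K_n,X\in\mathcal B$. Expand $\|K_n+t_nH_n-X\|^2$, and use (13), $t_n\le1$ and $\alpha t_n|\theta_n|\le f_n-f_{n+1}$. This gives

$$\tfrac\delta2\|K_{n+1}-X\|^2\le\tfrac{\delta+\rho t_n}2\|K_n-X\|^2+t_n(f(X)-f_n)+\tfrac1\alpha(f_n-f_{n+1}). \tag{17}$$

Suppose $K_a,\dots,K_{b-1}\in\mathcal B$ and $\sigma:=\sum_{a\le n<b}t_n\le2$. Put $\Delta=f_a-f_b$. Iterating (17) with $X=K_a$ yields

$$\|K_n-K_a\|\le C_2\sqrt\Delta\quad(a\le n\le b),\qquad C_2^2=\tfrac2\delta\exp(2\rho/\delta)\big(2+\tfrac1\alpha\big). \tag{18}$$

Now sum (17) for an arbitrary $X\in\mathcal B$, using $\|K_n-X\|^2\le2\|K_a-X\|^2+2C_2^2\Delta$ and $f_n\ge f_a-\Delta$:

$$0\le\big(\tfrac\delta2+\sigma\rho\big)\|K_a-X\|^2+\sigma\big(f(X)-f_a+\Delta+\rho C_2^2\Delta\big)+\tfrac\Delta\alpha.$$

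If also $\sigma\ge1$, division by $\sigma$ shows that

$$G(K_a)\le C_3\Delta,\qquad C_3=1+\rho C_2^2+\tfrac1\alpha. \tag{19}$$

If moreover $\|K_a-K^*\|\le R/2$, then (16) gives $e_a^{2\kappa}\le C_1C_3\Delta$. By (18) and concavity of $x\mapsto x^{1-\kappa}$,

$$\|K_b-K_a\|\le C_2\sqrt{C_1C_3}\;\Delta\,e_a^{-\kappa}\le C_4\big(e_a^{1-\kappa}-e_b^{1-\kappa}\big),\qquad C_4=\frac{C_2\sqrt{C_1C_3}}{1-\kappa}. \tag{20}$$

*Step 3: convergence.* Choose $a$ with $e_a\le1$ and

$$\|K_a-K^*\|+(C_2+C_4)e_a^{1-\kappa}<R/2. \tag{21}$$

Divide the indices $n\ge a$ into consecutive windows, ending each as soon as its steps sum to at least $1$. The steps of a completed window sum to at most $2$. If $\sum t_n<\infty$, the last window is never completed.

We show by induction that $\|K_n-K_a\|\le(C_2+C_4)e_a^{1-\kappa}$ for all $n\ge a$. If this holds before $n$, then $K_a,\dots,K_{n-1}$ lie within $R/2$ of $K^*$. By (20), the windows completed by time $n$ contribute at most $C_4e_a^{1-\kappa}$. By (18), the remaining steps contribute at most $C_2\sqrt{e_a}\le C_2e_a^{1-\kappa}$. This closes the induction.

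The left side of (21) can be made arbitrarily small, so $K_n\to K^*$. Then (21) holds for all large $a$, and letting $n\to\infty$ gives the first inequality in (15). The second follows from (14) and (16).

If $\sum t_n=\infty$, infinitely many windows are completed, and (19) gives $G(K^*)=0$. If $\liminf|\theta_n|=0$, the same follows from (14). ∎

The next result replaces the continuity argument of [1].

**Proposition 4.2.** *Suppose $K_n\to K^*\in\mathcal D$, and suppose that for some fixed $\bar\Phi\in\partial f(K^*)$*

$$\liminf_{n\to\infty}\ \big[\psi_n(H_n)-(1-\beta)f'(K^*;H_n)-\beta\langle\bar\Phi,H_n\rangle\big]\ge0. \tag{22}$$

*Then $K^*$ is critical.*

**Proof.** Suppose not. By Proposition 4.1, $\sum t_n<\infty$ and $\liminf|\theta_n|>0$. The directions $H_n$ are bounded. So for large $n$ the step $t_n/\beta$ was tried, gave a point of $\mathcal D$, and was rejected. That trial point is $K_{n+1}+\frac{1-\beta}\beta t_nH_n$. Therefore

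$$f_n+\frac{\alpha t_n}\beta\theta_n<f\Big(K_{n+1}+\frac{1-\beta}\beta t_nH_n\Big)\le f_{n+1}+\frac{1-\beta}\beta t_n\big(f'(K^*;H_n)+o(1)\big).$$

The second inequality follows from the definition of the Clarke derivative. It holds uniformly over bounded directions because $f$ is Lipschitz near $K^*$.

Multiply by $\beta/t_n$, and use (22) together with $\psi_n(H_n)\le\theta_n$:

$$\beta\,\frac{f_{n+1}-f_n}{t_n}\ \ge\ \alpha\theta_n-(1-\beta)f'(K^*;H_n)-o(1)\ \ge\ \beta\langle\bar\Phi,H_n\rangle+(1-\alpha)|\theta_n|-o(1).$$

Consider the linearization errors

$$E_n=f_n-f(K^*)-\langle\bar\Phi,K_n-K^*\rangle.$$

We have shown that $E_{n+1}-E_n\ge c\,t_n$ for some $c>0$ and all large $n$. Since $E_n\to0$, it follows that

$$E_n\le-cS_n,\qquad S_n=\sum_{l\ge n}t_l>0.$$

On the other hand, (3) and (4) give $E_n\ge-\frac\rho2\|K_n-K^*\|^2$, and $\|K_n-K^*\|=O(S_n)$. As $S_n\to0$, these bounds are incompatible. ∎

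We can now prove the main result.

**Theorem 4.3.** *Let $(K_n)$ be an infinite sequence generated by the algorithm of Section 4.1, and suppose that it has an accumulation point $K^*\in\mathcal D$. Then the whole sequence converges to $K^*$. Moreover:*

1. *With the full model, $K^*$ is critical.*
2. *With the reduced model, $K^*$ is critical provided the largest singular value of $\operatorname{diag}(T^1,\dots,T^N)(K^*,z)$ is simple at every $z\in\Omega(K^*)$.*

*With the selection rule of Section 3, the set $\Omega_e(K_n)$ has at most*

$$\Big\lceil2\pi\sqrt{(d+1)/\beta}\,\Big\rceil\sum_{i=1}^Nr_i(p_i+1)$$

*elements, plus at most $d+1$ if $K_n$ is flat.*

**Proof.** Convergence follows from Proposition 4.1, and the count from Lemma 3.3. If $f(K^*)=0$, then $K^*$ is a global minimizer. Assume $f(K^*)>0$ and let $\bar\Phi$ be the centroid of $\partial f(K^*)$. By Proposition 4.2 it suffices to verify (22).

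Pass to a subsequence which attains the lower limit in (22), and along which $H_n\to H$ and $\Omega_e(K_n)\to\Lambda$ in the Hausdorff metric. By Lemma 3.3, $\Lambda$ is an $m$-net at $K^*$. Let $\xi=(i,z,u,v)$, with $z\in\Lambda$, be an active index attaining $f'_\Lambda(K^*;H)$. Choose $z_n\in\Omega_e(K_n)$ with $z_n\to z$.

The full model at $K_n$ contains the index $\xi_n=(i,z_n,u,v)$, and $\xi_n\to\xi$.

For the reduced model, take any index $\xi_n$ of the model with frequency $z_n$. Every accumulation point of $(\xi_n)$ is active at $K^*$ and has frequency $z$. By simplicity it differs from $\xi$ only by a common unimodular factor in $u$ and $v$, which does not change $F$.

In both cases $F(K_n,\xi_n)-f_n\to0$ and $\nabla F(K_n,\xi_n)\to\nabla F(K^*,\xi)$. Hence, by Theorem 3.5,

$$\liminf\psi_n(H_n)\ge f'_\Lambda(K^*;H)\ge(1-\beta)f'(K^*;H)+\beta\langle\bar\Phi,H\rangle.$$

This proves (22). ∎

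**Remark.** For a single channel with one input or one output, the proviso in part 2 holds whenever $f(K^*)>0$. In that case the tangent program of [1] needs no hypothesis on the limit.

**Remark.** The proof also strengthens the result of [1] for its own frequency rule. Suppose that $\Omega(K^*)$ is finite and that $\Omega_e(K_n)$, instead of being a net, contains all local maximizers of $f(K_n,\cdot)$ in a fixed neighborhood of $\Omega(K^*)$. Each point of $\Omega(K^*)$ is a strict local maximizer of $f(K^*,\cdot)$, so by uniform convergence it is a limit of such maximizers. Then $\Lambda\supset\Omega(K^*)$, and (8) is immediate. Thus condition (c) can be deleted from [1, Theorems 4.4 and 4.5], and the whole sequence converges.

### 4.3 Rate of convergence

If the limit is not flat, we obtain a rate for arbitrary multiplicities and arbitrarily degenerate peaks.

**Theorem 4.4.** *In Theorem 4.3, use the full model and suppose that $K^*$ is not flat. Let $2\nu$ be the largest order of a zero on $\mathbb T$ of the polynomials $q^i_{p_i}(K^*,\cdot)$, and put $\chi=1/(\kappa(4\nu+1)-1)>1/(4\nu)$. Then*

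$$f(K_n)-f(K^*)=O(n^{-\chi}),\qquad\|K_n-K^*\|=O(n^{-(1-\kappa)\chi}).$$

**Proof.** Throughout, $n$ is large and all constants are independent of $n$ and $z$. Put $\Lambda_n=\Omega_e(K_n)$.

Let $a$ be a root of $q^i_{p_i}(K_n,\cdot)$ in (7). If $|a|=1$, then $a\in\Lambda_n$. If $|a|<1$, consider the open arc of half-length $1-|a|$ centered at a point of $\mathbb T$ nearest to $a$. On it $|z-a|^2\le2(1-|a|)^2$, so its mass is at least $1/(2\pi)>1/m$, and it meets $\Lambda_n$. In either case

$$\operatorname{dist}(z,\Lambda_n)\le3|z-a|\qquad(z\in\mathbb T).$$

By continuity of the roots, there is $\varepsilon_0>0$ such that at most $\nu$ of them lie within $\varepsilon_0$ of any point of $\mathbb T$. The constant in (7) is bounded away from zero. Also, by (6), $q^i_{p_i}(K_n,z)$ is at most a constant times $f_n-\bar\sigma(T^i(K_n,z))$. It follows that

$$f_n-f(K_n,z)\ge c_1\operatorname{dist}(z,\Lambda_n)^{2\nu}. \tag{23}$$

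Let $\ell_n(z,t)=\max_i\bar\sigma\big(T^i(K_n,z)+t\,d_KT^i(K_n,z)[H_n]\big)$. This function is convex in $t$, and $\ell_n(\cdot,1)$ has a Lipschitz constant $L$ independent of $n$. On $\Lambda_n$ we have $\ell_n(z,1)\le f_n-|\theta_n|$.

If $\operatorname{dist}(z,\Lambda_n)\le(1-\alpha)|\theta_n|/(2L)$, then convexity and $\ell_n(z,0)\le f_n$ give

$$\ell_n(z,t)\le f_n-\tfrac{1+\alpha}2\,t\,|\theta_n| \tag{24}$$

for $0\le t\le1$. For all other $z$, (23) and (12) give

$$\ell_n(z,t)\le f_n-c_2|\theta_n|^{2\nu}+Ct|\theta_n|^{1/2}.$$

As $\theta_n$ is bounded, (24) therefore holds on all of $\mathbb T$ whenever $t\le c_3|\theta_n|^{2\nu-1/2}$, with $c_3$ small.

Decrease $c_3$ so that these steps also satisfy $K_n+tH_n\in\mathcal B$ and $t\le\min\{1,(1-\alpha)\delta/(2\rho)\}$. By (4) and (12),

$$f(K_n+tH_n)\le\max_z\ell_n(z,t)+\rho t^2|\theta_n|/\delta\le f_n-\alpha t|\theta_n|.$$

Hence $t_n\ge\beta c_3|\theta_n|^{2\nu-1/2}$. By (15),

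$$e_n-e_{n+1}\ge\alpha\beta c_3|\theta_n|^{2\nu+1/2}\ge c_4e_n^{\kappa(4\nu+1)}=c_4e_n^{1+1/\chi}.$$

Convexity of $x\mapsto x^{-1/\chi}$ gives $e_{n+1}^{-1/\chi}-e_n^{-1/\chi}\ge c_4/\chi$. So $e_n=O(n^{-\chi})$, and (15) gives the second estimate. ∎

## 5 Examples

Both examples have $K=(x,y)$ and come from stable plants in which the control does not affect the measurement, so that $\mathcal D=\mathbb R^2$. The parameters $\alpha,\beta,\delta$ are arbitrary.

**Example 1.** *The reduced model can fail, however the frequency sets containing $\Omega(K)$ are chosen.* We adapt a computation of Asl and Overton [4]. Choose $a>0$ with $\alpha(1+a^2)\ge4$, and take the two channels

$$T^\pm(K,s)=(y\pm ax)\,w(s),\qquad w(s)=\frac1{1+s}.$$

Then $f=|y|+a|x|$, and for $K\neq0$ the only active frequency is $\omega=0$. For $x\ne0$ and $y>0$, put $\Phi=(a\operatorname{sign}x,1)$. The reduced model is

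$$\psi(H)=\max_{\omega\in\Omega_e}|w(j\omega)|\,\big(f(K)+\langle\Phi,H\rangle\big)-f(K).$$

It is at least $\langle\Phi,H\rangle$, with equality when $f(K)+\langle\Phi,H\rangle\ge0$. If $y>(1+a^2)/\delta$, it follows that $H=-\Phi/\delta$ and $\theta_e=-(1+a^2)/(2\delta)$.

Choose $x_0$ outside the countable additive group generated by the numbers $a\beta^k/\delta$, and choose $y_0>a|x_0|+(1+a^2)/\delta$. Put $\sigma_n=\sum_{l<n}t_l/\delta$. As long as the formula for $H$ has applied, we have $x_n\neq0$ and $y_n=y_0-\sigma_n$, and the Armijo test gives

$$2\sigma_n\le f_0-f_n\le\sigma_n+a|x_0|.$$

Thus $\sigma_n\le a|x_0|$ and $y_n>(1+a^2)/\delta$, so by induction the formula always applies. The iterates converge to a point with $y>0$. There $\partial f/\partial y=1$, so the limit is not critical. ∎

**Example 2.** *A grid fixed in advance does not suffice, even together with all peaks and with either model.* Let $\Gamma$ be any finite set of frequencies. Let $\Omega_e(K)$ consist of $\Gamma$ and all local maximizers of the gain. Choose $\omega_0>0$ with $\pm\omega_0\notin\Gamma$, put $b=4/(1-\beta)$, and consider the scalar channel

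$$T(K,s)=y+x\,w(s),\qquad w(s)=1-\frac{(1+b)\,\varepsilon s}{s^2+\varepsilon s+\omega_0^2}.$$

As $\omega$ runs from $0$ to $\infty$, $w(j\omega)$ goes once around the circle with diameter $[-b,1]$. It starts and ends at $1$, and $w(j\omega_0)=-b$. Hence $f\ge y-bx$ everywhere.

Fix $y_0>2(b+1)/\delta$ and let $\mathcal R=[0,2/\delta]\times[y_0-2/\delta,\,y_0]$. On $\mathcal R$ we have $f=x+y$, and for $x>0$ the only local maximizers of the gain are $0$ and $\infty$.

Let $H(K)=(H_x,H_y)$ solve (11) on $\Gamma\cup\{0,\infty\}$. It is continuous on $\mathcal R$. As $\varepsilon\to0$, $w$ tends to $1$ on this finite set. By strong convexity, $H(K)\to-(1,1)/\delta$ uniformly on $\mathcal R$.

Since $b(1-\beta)=4$, we can choose $\eta\in(0,\frac14]$ with

$$b(1-\eta)-(1+\eta)-(b+1)\beta(1+2\eta)>0. \tag{25}$$

Then choose $\varepsilon>0$ so that both components of $-\delta H(K)$ lie in $[1-\eta,1+\eta]$ on $\mathcal R$, and an integer $k$ with $\beta^k\le\eta/2$.

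We first run the iteration with the prescribed steps $t_n=\beta^{kn}$. The numbers $\zeta_n=\delta x_n/t_n$ satisfy

$$\zeta_{n+1}=\beta^{-k}\big(\zeta_n+\delta H_x(K_n)\big).$$

Put $J=[1-\eta,1+2\eta]$. As long as $\zeta_0,\dots,\zeta_n\in J$, we have $K_n\in\mathcal R$, because $y$ drops by less than $2/\delta$ in total. If $\zeta_n$ is the left end of $J$, then $\zeta_{n+1}\le0$. If it is the right end, then $\zeta_{n+1}\ge2$. The intermediate value theorem thus gives nested compact intervals of values $x_0$, the $n$th of which is mapped onto $J$ by $\zeta_n$. For $x_0$ in their intersection, $\zeta_n\in J$ for all $n$.

For this starting point, backtracking selects exactly the prescribed steps. The step $t_n$ passes the test, since

$$f_{n+1}-f_n=t_n(H_x+H_y)\le t_n\psi_n(H_n)\le t_n\theta_n.$$

For $t\ge t_n/\beta$ we have $x_n\le(1+2\eta)\beta t/\delta$. So by (25),

$$f(K_n+tH_n)-f_n\ge tH_y-btH_x-(b+1)x_n>0,$$

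and every longer trial is rejected. The iterates converge to a flat point $(0,y^*)$ with $y^*>0$. Near it $f=y+\max(x,-bx)$, so it is not critical. ∎

## 6 Conclusion

The line-search scheme of Apkarian and Noll can be run with a number of frequencies bounded in advance. With $m$-nets and the full model, any stabilizing accumulation point is the limit of the whole sequence and is critical, whatever its peaks and multiplicities. The reason is that backtracking needs only a fixed fraction of the limiting subdifferential, and rationality makes that fraction accessible on a finite set.

As in [1], the existence of a stabilizing accumulation point is assumed, and an infinite active set at an iterate needs separate treatment. The analysis is in exact arithmetic. We have not proved a rate in the iteration count for flat limits, and we do not claim that the number of frequencies is optimal.
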